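# The Cost of Buying a Kemeny Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kemeny consensus of \(n\) rankings over \(m\) candidates is a ranking at minimum total Kendall tau distance from them. Jain and Thakur gave polynomial-time algorithms for a briber who wants to lower the score of a given ranking \(X\). We study a briber who wants \(X\) to become a consensus. This problem is \(\Sigma_2^p\)-complete for \$-bribery, swap bribery, ranking deletion and the completion of partial rankings. In particular, we prove a conjecture of Fitzsimmons and Hemaspaandra [IJCAI 2021].

Nevertheless, \$-bribery with unit costs is easy for a briber who pays about double. If changing \(B\) rankings suffices, we find \(2B+O(\sqrt{B\log m}+\log m)\) rankings that suffice in polynomial time, without looking at \(X\). Unless P = NP, the factor 2 and the order of the error term are optimal. With an NP oracle the factor drops to 1, and the square-root term remains necessary unless the polynomial hierarchy collapses. In contrast, ranking deletion, swap bribery and \$-bribery with arbitrary costs are \(\Sigma_2^p\)-hard to approximate within \(n^{1-\varepsilon}\).

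## 1 Introduction

Rank aggregation turns the rankings of many voters into one. Kemeny's rule does this with the Kendall tau distance \(\mathtt{KT}\), which counts the pairs of candidates that two rankings order differently. The *score* of a ranking \(Y\) in a profile \(\mathcal R=(R_1,\dots,R_n)\) is \(\mathtt{KT}(Y,\mathcal R)=\sum_i\mathtt{KT}(Y,R_i)\). A ranking of minimum score is a *consensus*, and its first candidate is a *winner*.

How hard is it to influence the outcome? Fitzsimmons and Hemaspaandra [7] showed that recognizing a consensus is coNP-complete, and that making a given ranking a consensus by deleting candidates is \(\Sigma_2^p\)-complete. They conjectured \(\Sigma_2^p\)-completeness for deleting rankings, adding rankings and adding candidates. Jain and Thakur [12] showed that several bribery actions are tractable if the aim is only to bring the score of \(X\) below a threshold. They listed swap bribery and completion as open for the consensus, and they asked about bribery for the winner.

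**Score versus consensus.** The two aims can call for different bribes.

**Example 1.** Let \(X=abcde\), \(R_1=R_2=bacde\) and \(R_3=abedc\), and suppose that one ranking may be changed. Changing \(R_3\) to \(X\) minimizes the score of \(X\), but \(bacde\) remains the only consensus. Changing \(R_1\) to \(X\) makes \(X\) the consensus.

We study the following problem for an action \(\mathfrak B\).

> **\(\mathfrak B\)-Kemeny Consensus**
> **Input:** a profile \(\mathcal R\), a ranking \(X\), costs, and a budget \(B\).
> **Question:** Can \(X\) be made a consensus by applying \(\mathfrak B\) at total cost at most \(B\)?

In \(\mathfrak B\)-Kemeny Winner, the aim is to make a given candidate a winner. The actions are as follows, and *unit costs* means that all costs equal 1.

- **\$-Bribery.** Paying a voter's cost allows us to replace her ranking arbitrarily.
- **Swap Bribery.** A voter's cost is paid for each exchange of adjacent candidates in her ranking.
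- **Ranking Deletion.** Paying a voter's cost removes her ranking.
- **Ranking Addition and Candidate Addition.** Rankings or candidates are bought from a given pool. In the second case, \(X\) and the voters rank the pool too, and all rankings are restricted to the participating candidates.

A *partial ranking* is a ranking of a subset of the candidates.

> **Possible Kemeny Consensus**
> **Input:** a profile of partial rankings and a ranking \(X\).
> **Question:** Can the missing candidates be inserted so that \(X\) is a consensus?

Table 1 summarizes the results. Theorem 13 also covers both addition problems, and so proves all three cases of the conjecture. Theorems 9 and 13 show that \$-Bribery-Kemeny Winner and Swap Bribery-Kemeny Winner are \(\Sigma_2^p\)-complete with unit costs.

| Action | Score [12] | Consensus | Approximation for the consensus |
|---|---|---|---|
| \$-Bribery, unit costs | P | \(\Sigma_2^p\)-complete (Thm 9) | \(2B+\Theta(\sqrt{B\log m}+\log m)\) (Thms 5, 11). With an NP oracle, \(B+O(\sqrt{B\log m}+\log m)\), but not \(B+o(\sqrt{B\log m})\) (Thms 6, 9) |
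| \$-Bribery, arbitrary costs | P | \(\Sigma_2^p\)-complete | With an NP oracle, ratio \(n\), but not \(n^{1-\varepsilon}\) (Thm 13) |
| Ranking Deletion, unit costs | P | \(\Sigma_2^p\)-complete | With an NP oracle, ratio \(n\), but not \(n^{1-\varepsilon}\) (Thm 13) |
| Swap Bribery, unit costs | P | \(\Sigma_2^p\)-complete | No ratio \(n^{1-\varepsilon}\), even with an NP oracle (Thm 13) |
| Completion | P | \(\Sigma_2^p\)-complete (Thm 2) | – |

*Table 1. Algorithms run in polynomial time, and \(B\) is a given budget that suffices. The lower bound without an oracle assumes P ≠ NP and covers \(1\le B\le m^c\) for a constant \(c>0\). The lower bounds with an oracle assume \(\mathrm P^{\mathrm{NP}}\ne\Sigma_2^p\).*

For the score, \$-bribery and ranking deletion are the same problem [12]. For the consensus they are far apart. The reason is that a ranking that beats \(X\) is supported by the average voter on at least half of the pairs where it differs from \(X\). Bribing a typical voter is therefore at least half as useful as bribing the best one. Deleting a typical voter may achieve almost nothing.

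The table in [12] lists \$-bribery for the consensus as coNP-complete. This holds when the bribed voters are fixed in advance. By Theorem 9, it fails in general unless the polynomial hierarchy collapses.

**Related Work.** Bribery was introduced in [6] and swap bribery in [5]. Kemeny aggregation is NP-hard even for three rankings [15, 17]. Second-level hardness is known for candidate control of the Kemeny winner [8] and for Kemeny's rule in judgment aggregation [4].

Keller, Hassidim and Hazon [14] approximate bribery under scoring rules with roughly square-root additive error by rounding a linear program, and Theorem 6 follows the same plan. The square-root gap of Theorem 9 is in the spirit of the hardness of discrepancy [3]. The gap behind Theorem 13 is due to Umans [21] and Ta-Shma, Umans and Zuckerman [20].

**Road Map.** Section 2 encodes formulas by profiles. Section 3 treats Possible Kemeny Consensus. Sections 4 and 5 give the algorithms and lower bounds for \$-bribery with unit costs. Section 6 treats the other actions, and Section 7 concludes.

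## 2 Preliminaries

We assume \(m\ge2\). For an ordered pair \(e=(u,v)\), let \(S_e\) be the set of voters who rank \(v\) before \(u\). The *margin* of \(e\) is \(M(e)=n-2|S_e|\). Call \((u,v)\) an *\(X\)-pair* if \(u\) precedes \(v\) in \(X\), and let \(\mathrm{Inv}(Y)\) be the set of \(X\)-pairs that \(Y\) inverts. Then
\[
D(Y):=\mathtt{KT}(Y,\mathcal R)-\mathtt{KT}(X,\mathcal R)=\sum_{e\in \mathrm{Inv}(Y)}M(e). \tag{1}
\]
Thus \(X\) is a consensus exactly when \(D(Y)\ge0\) for all \(Y\).

Changing the rankings of a set \(Z\) of voters to \(X\) raises the margin of each \(X\)-pair \(e\) by \(2|Z\cap S_e|\). No other change of these rankings raises it more, so for the consensus we may assume that bribed voters report \(X\). We say that \(Z\) *succeeds* if this makes \(X\) a consensus.

Profiles with the same voters and disjoint candidate sets can be *concatenated*, voter by voter. By (1), the concatenation of their targets is a consensus exactly when each target is a consensus of its own part.

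A *McGarvey pair* [16] for \((u,v)\) consists of a ranking in which \(u\) immediately precedes \(v\), and its reverse with \(u\) and \(v\) exchanged back. It adds 2 to \(M(u,v)\) and affects no other pair of candidates. Any system of even margins can be realized with such pairs.

All our decision problems lie in \(\Sigma_2^p\): guess the action and the consensus, and compare with every ranking. For hardness, let \(\varphi(x,y)\) be a CNF formula, and call \(x\in\{0,1\}^k\) *good* if \(\varphi(x,\cdot)\) is unsatisfiable. Deciding whether a good \(x\) exists is \(\Sigma_2^p\)-complete [19]. The size \(|\varphi|\) is the number of variables plus the number of literal occurrences. By adding unused variables to \(x\), we assume that \(k\) is large and \(|\varphi|\le2k\).

**Encoding a formula.** Let \(\Phi\) be a CNF formula in variables \(\tau_0,\dots,\tau_t\). Assume that every clause has a negative literal and contains no variable twice. Create candidates \(a_j,b_j\) for each variable and one candidate for each clause.

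For a satisfying assignment \(\tau\), a *\(\tau\)-ranking* is a ranking with three properties:

- the pairs \(\{a_j,b_j\}\) appear one after another, in the order \(j=0,\dots,t\);
- \(a_j\) precedes \(b_j\) exactly when \(\tau_j=0\);
- each clause lies between \(a_j\) and \(b_j\) for some \(j\) whose literal in that clause is true.

Such rankings are called *valid*. The target \(X\) will be a \(\tau\)-ranking for the all-zero assignment, so it starts with \(a_0\).

An antisymmetric function \(W\) on pairs *encodes* \((\Phi,g)\) *with strength* \(\lambda>0\) if:

1. \(W(a_j,b_j)=g_j\);
2. \(W(a_j,c)=W(c,b_j)=\lambda\) if the clause \(c\) contains \(\neg\tau_j\), and both equal \(-\lambda\) if \(c\) contains \(\tau_j\);
3. \(W(u,v)\ge\lambda(2|\Phi|+1)\) for \(u\in\{a_i,b_i\}\), \(v\in\{a_j,b_j\}\) and \(i<j\);
4. \(W\) vanishes on the remaining pairs.

Write \(W(Y)=\sum_{e\in\mathrm{Inv}(Y)}W(e)\).

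**Lemma 1.** *Let \(Y\) be a ranking, and set \(\tau_j=1\) exactly when \(b_j\) precedes \(a_j\) in \(Y\). If \(Y\) is valid, then \(W(Y)=\sum_j\tau_jg_j\). Otherwise \(W(Y)\ge\lambda+\sum_j\tau_jg_j\).*

*Proof.* Pairs of type 1 contribute \(\sum_j\tau_jg_j\), and pairs of type 2 contribute at least \(-2\lambda|\Phi|\). This proves the claim if \(Y\) inverts a pair of type 3.

Otherwise the pairs \(\{a_j,b_j\}\) span disjoint intervals of \(Y\), in the correct order. Represent a negative literal of \(c\) by the arcs \(a_j\to c\to b_j\), and a positive literal by \(b_j\to c\to a_j\). Pairs of type 2 contribute \(\lambda\) times the difference between the numbers of backward arcs in \(Y\) and in \(X\).

A literal has one backward arc if \(c\) is outside its interval. If \(c\) is inside, it has none when it is true and two when it is false. Hence a clause with \(r\) literals has at least \(r-1\) backward arcs, with equality exactly when it lies in the interval of a true literal. In \(X\), equality holds for all clauses. ∎

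For a CNF formula \(\psi\) in \(\tau_1,\dots,\tau_t\), let \(\psi^+\) be obtained by adding \(\neg\tau_0\) to every clause. In \(X\), we always place these clauses between \(a_0\) and \(b_0\).

The *basic margins* for \(\Phi\) encode \((\Phi,g)\) with \(\lambda=2\), \(g_0=-2\), \(g_j=0\) for \(j>0\), and equality in condition 3. By Lemma 1, they give \(D(Y)=-2\) for valid rankings with \(\tau_0=1\), and \(D(Y)\ge0\) for all other rankings.

## 3 Possible Kemeny Consensus

For the score, each partial ranking has a best extension, which can be found greedily [12]. For the consensus, different extensions defeat different rivals of \(X\). We use this choice to encode \(x\).

**Theorem 2.** *Possible Kemeny Consensus is \(\Sigma_2^p\)-complete, even if only one ranking is partial.*

*Proof.* For each \(i\in[k]\), take three consecutively numbered variables \(\ell_i,h_i,r_i\). Put
\[
\psi=\varphi(r,y)\wedge\bigwedge_i\big(h_i\wedge(\neg\ell_i\vee\neg r_i)\big),\qquad c_i=\ell_i\vee\neg h_i\vee r_i,\qquad \Phi=\psi^+\wedge\bigwedge_i c_i .
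\]
Let \(u_i,v_i\) be the two candidates of \(h_i\), so that \(u_i,c_i,v_i\) are consecutive in \(X\).

Obtain \(P_0\) from \(X\) by reversing each of these triples. The partial ranking is \(P_0\) with all \(c_i\) removed. The complete rankings are the reverse of \(P_0\) and McGarvey pairs that realize the basic margins for \(\Phi\).

For \(x\in\{0,1\}^k\), let \(P_x\) be the extension whose \(i\)th triple is \(c_iv_iu_i\) if \(x_i=0\), and \(v_iu_ic_i\) if \(x_i=1\). Every extension inverts \((u_i,v_i)\), and hence at least one of \((u_i,c_i)\) and \((c_i,v_i)\). Its inversions therefore include those of some \(P_x\). By (1), it is enough to consider the extensions \(P_x\).

Compared with the basic margins, using \(P_x\) adds 2 to \(M(c_i,v_i)\) if \(x_i=0\), and to \(M(u_i,c_i)\) if \(x_i=1\). So \(Y\) beats \(X\) exactly when it is valid, has \(\tau_0=1\), and inverts none of these raised pairs.

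Valid rankings with \(\tau_0=1\) arise exactly from the satisfying assignments \((r,y)\) of \(\varphi\), with \(h_i=1\) and \(\ell_i=1-r_i\). In such a ranking, \(c_i\) precedes both \(u_i\) and \(v_i\) if \(r_i=0\), and follows both if \(r_i=1\). It therefore avoids the raised pairs exactly when \(r=x\). Thus \(P_x\) makes \(X\) a consensus if and only if \(x\) is good. ∎

## 4 \$-Bribery-Kemeny Consensus: Algorithms

In this section and the next, all costs are 1, and \(\mathtt{OPT}\) is the minimum size of a successful set. Put \(p=2\lceil2\ln m\rceil\).

We first order the voters so that every prefix resembles the whole electorate. The method is the polynomial potential from online learning [2, Section 2.1]. For a voter \(i\), define a vector \(\delta^i\), indexed by ordered pairs, by \(\delta^i_e=|S_e|/n-\mathbf 1[i\in S_e]\).

> **Algorithm 1: Representative Order**
> 1. Set \(d=0\).
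> 2. Repeat \(n\) times: output an unused voter \(i\) that minimizes \(\sum_e d_e^{\,p-1}\delta^i_e\), and add \(\delta^i\) to \(d\).

**Lemma 3.** *The set \(Z\) of the first \(s\) voters satisfies \(|Z\cap S_e|\ge s|S_e|/n-\sqrt{3ps}\) for all \(e\).*

*Proof.* The vectors \(\delta^i\) sum to zero, so the unused ones sum to \(-d\). Since \(p\) is even, the chosen voter has \(\sum_e d_e^{\,p-1}\delta^i_e\le0\).

The function \(f(d)=\|d\|_p^2\) satisfies the standard smoothness inequality
\[
f(d+\delta)\le f(d)+\langle\nabla f(d),\delta\rangle+(p-1)\|\delta\|_p^2 .
\]
Its gradient is a nonnegative multiple of \((d_e^{\,p-1})_e\), and \(\|\delta^i\|_p^2\le m^{4/p}<3\). Each step therefore increases \(f\) by at most \(3p\). After \(s\) steps, \(d_e=s|S_e|/n-|Z\cap S_e|\) is at most \(\sqrt{3ps}\). ∎

**Lemma 4.** *Let \(B\ge0\), and suppose that \(D(Y)\ge-2B\,|\mathrm{Inv}(Y)|\) for all \(Y\). If \(2B+5\sqrt{pB}+12p<s\le n\), then changing the first \(s\) rankings to \(X\) makes \(X\) the unique consensus.*

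*Proof.* By Lemma 3 and the identity \(2|S_e|=n-M(e)\), the new margin of an \(X\)-pair \(e\) is at least
\[
(1-s/n)M(e)+s-2\sqrt{3ps}.
\]
By (1), the new value of \(D(Y)\) is at least \((s-2\sqrt{3ps}-2B)\,|\mathrm{Inv}(Y)|\). The first factor is positive once \(s>(\sqrt{3p}+\sqrt{2B+3p})^2\). This threshold is at most \(2B+5\sqrt{pB}+12p\). ∎

**Theorem 5.** *Given only the profile, Algorithm 1 computes in polynomial time an order of the voters with the following property. For every \(X\) and every \(B\ge\mathtt{OPT}\), changing the first*
\[
\min\{n,\ \lfloor 2B+5\sqrt{pB}+12p\rfloor+1\}\le 2B+O(\sqrt{B\log m}+\log m)
\]
*rankings to \(X\) makes \(X\) the unique consensus.*

*Proof.* Bribing at most \(B\) voters raises each margin by at most \(2B\). Hence \(B\ge\mathtt{OPT}\) implies the hypothesis of Lemma 4. If all \(n\) rankings are changed, the claim is immediate. The algorithm uses only rational numbers of polynomial length. ∎

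Lemma 4 can also repair the error made in rounding a linear program.

**Theorem 6.** *With an NP oracle, a successful set of size \(\mathtt{OPT}+O(\sqrt{\mathtt{OPT}\log m}+\log m)\) can be found in polynomial time.*

*Proof.* Minimize \(\sum_i z_i\) over \(z\in[0,1]^n\), subject to
\[
\sum_{e\in\mathrm{Inv}(Y)}\Big(M(e)+2\sum_{i\in S_e}z_i\Big)\ge0\qquad\text{for every ranking }Y.
\]
The oracle finds violated constraints, so the ellipsoid method [10] solves this program. Its value \(V\) is at most \(\mathtt{OPT}\).

Put each voter \(i\) into \(Z\) independently with probability \(z_i\). By Chernoff bounds, for some \(E=\Theta(\sqrt{V\log m}+\log m)\), we have with positive probability
\[
|Z|\le V+E\qquad\text{and}\qquad|Z\cap S_e|\ge\sum_{i\in S_e}z_i-E\quad\text{for all }e.
\]
Pessimistic estimators [18] find such a \(Z\) deterministically.

After \(Z\) is bribed, \(D(Y)\ge-2E\,|\mathrm{Inv}(Y)|\) for all \(Y\). Lemma 4, applied to the new profile, finishes the job with \(O(E)\) further voters. ∎

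## 5 \$-Bribery-Kemeny Consensus: Lower Bounds

With unit costs, the voters who realize a gadget can themselves be bribed. The next lemma controls their influence by cloning candidates.

**Lemma 7.** *Let \(\psi\) be a CNF formula, \(J\) a set of its variables, \(O\) a set of voters, and \(s\ge1\) an integer. For each \(j\in J\), let \(\gamma_j\) be an even integer and let \(O_j\subseteq O\). There is a number \(n_0\), polynomial in \(|\psi|,|O|,s\) and \(\max_j|\gamma_j|\), such that the following holds.*

*For every even \(n\ge n_0\), we can construct in time polynomial in \(n\) a profile with \(n\) voters, including \(O\), and at most \(n_0\) candidates, a target \(X\), and sets \(S_j\) of voters with \(|S_j|=(n-\gamma_j)/2\) and \(S_j\cap O=O_j\). For every \(Z\) with \(|Z|\le s\), if*
\[
\sum_{j\in J}\tau_j\big(\gamma_j+2|Z\cap S_j|\big)\ge0\qquad\text{for all }\tau\text{ satisfying }\psi, \tag{2}
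\]
*then \(Z\) succeeds. Otherwise no change to the rankings of \(Z\) makes the first candidate of \(X\) a winner.*

*If three variables with \(O_j=O\) are marked, we can also ensure that no voter outside \(O\) lies in all three of their sets \(S_j\).*

*Proof.* Let \(\Phi=\psi^+\wedge\bigwedge_{j\in J}(\neg\tau_j\vee\tau_0)\), and let \(m_0\) be the number of its candidates. Put \(w=2sm_0^2+1\). The candidates \(a_j,b_j\) with \(j\in J\) are *heavy* and have weight \(\omega=w\). The others are *light* and have weight \(\omega=1\).

Set \(g_j=w^2\gamma_j\) for \(j\in J\), and \(g_j=0\) otherwise. Let
\[
\lambda=w^2\Big(2sm_0^2+\sum_{j\in J}|\gamma_j|\Big).
\]
Since \(2w^2\) divides \(\lambda\), there are even, polynomially bounded margins \(M\) such that \(W(u,v)=\omega(u)\omega(v)M(u,v)\) encodes \((\Phi,g)\) with strength \(\lambda\).

Give each \(i\in O\) a ranking that inverts \((a_j,b_j)\) exactly for those \(j\in J\) with \(i\in O_j\), and add a voter with the reverse ranking. Realize \(M\) by McGarvey pairs, and pad to \(n\ge2s\) voters with pairs of opposite rankings. Let \(S_j\) be the set of voters who invert \((a_j,b_j)\).

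The reverses of the rankings of \(O\) invert no marked pair. A McGarvey pair or padding pair has zero margin on at least two marked pairs. Choose its first ranking to invert exactly one of these two. Its second ranking then also inverts exactly one. This gives the last assertion.

Finally, replace each heavy candidate by \(w\) clones, consecutive and in the same order in \(X\) and in every voter's ranking. For a ranking \(Y\) of the enlarged set, let \(\hat Y\) be the ranking of the original candidates induced by independent, uniformly random choices of clones. If \(Y\) inverts \(h_0\) pairs of clones of a common candidate, then
\[
D(Y)=nh_0+\mathbb E\,W(\hat Y). \tag{3}
\]

*Suppose that (2) holds.* After \(Z\) is changed to \(X\), identity (3) holds for a new function \(W'\). On \(X\)-pairs we have \(W'\ge W\), and for \(j\in J\) we have \(W'(a_j,b_j)=w^2(\gamma_j+2|Z\cap S_j|)\).

If \(\hat Y\) is not valid, Lemma 1 gives \(W'(\hat Y)\ge\lambda-\sum_j|g_j|\ge0\). If \(\hat Y\) is a \(\tau\)-ranking, then \(W'(\hat Y)\) is at least \(w^2\) times the sum in (2). That sum is zero when \(\tau_0=0\) and nonnegative when \(\tau_0=1\). So \(Z\) succeeds.

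*Suppose that (2) fails for \(\tau\).* Extend \(\tau\) by \(\tau_0=1\), and let \(Y\) be a \(\tau\)-ranking with the clones substituted. Then \(D(Y)=w^2\sum_{j\in J}\tau_j\gamma_j\). Let \(X'\) be any ranking that starts with \(a_0\), and let \(h\) count the pairs in \(\mathrm{Inv}(X')\) that consist of two heavy clones.

We claim that \(D(X')\ge2sh\). A valid \(\hat X'\) assigns 0 to \(\tau_0\) and hence to all of \(J\). It inverts no heavy pair and has \(W(\hat X')=0\). Any other \(\hat X'\) inverts at most \(m_0^2\) heavy pairs and has \(W(\hat X')\ge2sm_0^2w^2\). The expected number of heavy pairs inverted by \(\hat X'\) is \((h-h_0)/w^2\). The claim follows from (3) and \(n\ge2s\).

Changing a voter's ranking lowers the score difference between \(X'\) and \(Y\) by at most twice the number of pairs on which she agreed with \(Y\) against \(X'\). Each such pair is of one of three kinds:

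- one of the at most \(m_0^2w\) pairs with a light member;
- one of the \(h\) pairs above;
- a clone of \(a_j\) and a clone of \(b_j\), where \(\tau_j=1\) and the voter is in \(S_j\).

After any bribery of \(Z\), the score of \(X'\) therefore exceeds that of \(Y\) by at least
\[
-w^2\sum_{j\in J}\tau_j(\gamma_j+2|Z\cap S_j|)-2sm_0^2w\ \ge\ w^2-2sm_0^2w>0 .
\]
So \(a_0\) is not a winner. ∎

The square-root terms come from a small family of sign vectors. Let \(L\le N\) be a power of two, and embed \([N]\) in a field of characteristic two with fewer than \(2N\) elements. Taking bits of random polynomials of degrees at most one and three gives a pairwise independent uniform map \(\beta:[N]\to[L]\) and, independently, four-wise independent uniform signs \(\eta_1,\dots,\eta_N\). For \(\theta=(\beta,\eta)\), put
\[
H_\theta=\{(\epsilon_{\beta(i)}\eta_i)_{i\in[N]}:\epsilon\in\{\pm1\}^L\},\qquad
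\|z\|_\theta=\max_{u\in H_\theta}\langle u,z\rangle=\sum_{l=1}^L\Big|\sum_{\beta(i)=l}\eta_iz_i\Big| .
\]
The union \(H\) of all \(H_\theta\) has at most \(2^L(2N)^6\) members.

**Lemma 8.** *If \(z\in\mathbb R^N\) has at most \(s\) nonzero entries, then \(\mathbb E\|z\|_\theta\ge\|z\|_1/\sqrt{3(1+s/L)}\). Moreover, \(\mathbb E\|\mathbf 1\|_\theta\le\sqrt{LN}\).*

*Proof.* We use the fourth moment method [1]. Fix \(\beta\). Let \(\xi=\sum_{\beta(i)=l}\eta_iz_i\), and let \(s_l\) be its number of nonzero terms. Four-wise independence gives \(\mathbb E\xi^4\le3(\mathbb E\xi^2)^2\). If \(s_l>0\), the Hölder and Cauchy–Schwarz inequalities give
\[
\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\sum_{\beta(i)=l}\frac{|z_i|}{\sqrt{3s_l}} .
\]
When \(z_i\ne0\), we have \(\mathbb E_\beta\, s_{\beta(i)}\le1+s/L\). Summing over \(l\) and applying Jensen's inequality proves the first claim. For \(z=\mathbf 1\), use \(\mathbb E|\xi|\le\sqrt{s_l}\) and \(\sum_l\sqrt{s_l}\le\sqrt{LN}\). ∎

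**Theorem 9.** *For some constant \(c>0\), it is \(\Sigma_2^p\)-hard to distinguish the following cases.*

- *Changing \(B\) rankings can make \(X\) a consensus.*
- *No change of at most \(B+c\sqrt{B\log m}\) rankings makes the first candidate of \(X\) a winner.*

*Hence \$-Bribery-Kemeny Consensus and \$-Bribery-Kemeny Winner are \(\Sigma_2^p\)-complete with unit costs.*

*Proof.* Take a binary code of constant rate that can be encoded, and decoded from a constant fraction of errors, in polynomial time [13]. Append to each codeword its negation. This gives a code \(C:\{0,1\}^k\to\{\pm1\}^N\), with \(N=2B=\Theta(k)\), whose words have exactly \(B\) positive entries. It is uniquely decodable from \(\rho N\) errors, for a rational constant \(\rho>0\).

Call \(\zeta\in\{\pm1\}^N\) *refuted* if no good \(x\) has \(C(x)\) within distance \(\rho N\) of \(\zeta\). This property is in NP: decode \(\zeta\), and if a codeword \(C(x)\) is that close, guess \(y\) satisfying \(\varphi(x,y)\).

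Let \(L\) be the power of two in \([\log_2N,2\log_2N)\), and put \(\kappa=1/\lceil\sqrt{6N/L}\rceil\). By Lemma 8, \(\max_{u\in H}\langle u,z\rangle\ge\kappa\|z\|_1\) for all \(z\). By separation, the convex hull of \(H\) contains \([-\kappa,\kappa]^N\).

Put \(T=N|H|\). Rounding convex coefficients to multiples of \(1/T\) shows that, for every \(\zeta\in\{\pm1\}^N\), some multiset of \(T\) vectors from \(H\) has an average \(\bar u\) with
\[
\|\bar u-\kappa\zeta\|_1\le1. \tag{4}
\]

Let \(J\) consist of \(H\times[T]\) and three marked variables. By the Cook–Levin theorem, we can construct a CNF formula \(\psi\) whose satisfying assignments select exactly the following subsets of \(J\):

- the set of the three marked variables;
- the \(T\)-element subsets of \(H\times[T]\) whose average vector satisfies (4) for some refuted \(\zeta\).

Apply Lemma 7 with \(O=[N]\) and \(s=2B\). For the marked variables, take \(O_j=O\) and \(\gamma_j=-2B\). Put \(r=B-\kappa(1-2\rho)B-1\). For a variable \(j\) with vector \(u\), take \(O_j=\{i:u_i=-1\}\), and let \(\gamma_j\) be the least even integer that is at least \(\langle u,\mathbf 1\rangle/2-r\).

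Given \(Z\), let \(z\in\{\pm1\}^N\) be positive exactly on \(Z\cap O\), and let \(f=|Z\setminus O|\). For a variable \(j\) with vector \(u\),
\[
2|Z\cap O_j|=|Z\cap O|-\tfrac12\langle u,\mathbf 1\rangle-\tfrac12\langle u,z\rangle .
\]
For a selection of the second kind, the sum in (2) divided by \(T\) therefore lies in
\[
\big[A-\tfrac12,\ A+2f+\tfrac52\big],\qquad\text{where } A=|Z\cap O|-r-\tfrac\kappa2\langle\zeta,z\rangle . \tag{5}
\]

Suppose that \(x\) is good. Let \(Z\) be the set of the \(B\) positive coordinates of \(C(x)\). The marked selection has sum zero. Every refuted \(\zeta\) satisfies \(\langle\zeta,z\rangle\le(1-2\rho)N\), so \(A\ge1\). Thus (2) holds and \(Z\) succeeds.

Suppose that no \(x\) is good. Put \(\Delta=\lfloor\rho\kappa B/4\rfloor\), and assume that some \(Z\) with \(|Z|\le B+\Delta\) satisfies (2). The marked selection gives \(6|Z\cap O|+4f\ge6B\), and so \(f\le3\Delta\). Every word is refuted, so we may take \(\zeta=z\). The upper end of (5) is then at most \(4\Delta-2\rho\kappa B+\frac72\). This is negative for large \(B\), contradicting (2).

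Finally, \(m\le B^{O(1)}\), so \(\Delta=\Theta(\sqrt{B\log B})=\Omega(\sqrt{B\log m})\). ∎

We now show that Theorem 5 is optimal. An algorithm without an oracle cannot tell which rivals of \(X\) are real, so it must prepare for all of them. The following family makes this expensive.

**Lemma 10.** *Let \(B\ge1\) be an integer, and let \(L\ge8\) and \(n\ge2^{16}(B+L)^3\) be powers of two. Put \(s=L/2-1\) if \(B\le L/8\), and \(s=2B+\lfloor\sqrt{BL}/5\rfloor\) otherwise. In time polynomial in \(n\) and \(2^L\), we can construct a family of subsets of \([n]\), each of size \(n/2+B\), such that every \(Z\) with \(|Z|\le s\) meets some member in fewer than \(B\) elements.*

*Proof.* If \(B\le L/8\), split \([n]\) into \(L\) equal classes. For every choice of \(L/2+1\) classes, take a subset of their union of size \(n/2+B\). One of these sets avoids \(Z\).

Otherwise \(L/4<2B\le s\le3B\). Take \(H\) with \(N=n\). Consider each \(u\in H\) for which \(U=\{i:u_i=-1\}\) has at least \(n/2-15\sqrt{Bn}\) elements.

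- If \(|U|\ge n/2+B\), include a subset of \(U\) of size \(n/2+B\).
- Otherwise, include \(s+1\) supersets of \(U\) of that size whose added parts are pairwise disjoint. There is room for them, since \((s+1)\cdot16\sqrt{Bn}\le n/4\).

We may assume \(|Z|=s\). Let \(z\) be the indicator vector of \(Z\), and put \(\mu=\frac1{10}\sqrt{B/n}\). By Lemma 8, some \(\theta\) satisfies
\[
\|z\|_\theta-\mu\|\mathbf 1\|_\theta\ge\sqrt{sL/15}-\sqrt{BL}/10>\sqrt{BL}/4 .
\]
In particular, \(\|\mathbf 1\|_\theta\le s/\mu\le30\sqrt{Bn}\).

Choose \(u\in H_\theta\) with \(\langle u,z\rangle=\|z\|_\theta\). Its set \(U\) is large enough to have been considered, and \(|Z\cap U|=(s-\langle u,z\rangle)/2<B\). At least one member built from \(U\) contains no further element of \(Z\). ∎

**Theorem 11.** *There is a constant \(c>0\) with the following property. Let \(b\) be an integer-valued function, computable in time polynomial in \(m\), with \(1\le b(m)\le m^c\). Suppose that a polynomial-time algorithm, on every instance with \(\mathtt{OPT}\le B=b(m)\), finds a successful set of size at most*
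\[
2B+c\big(\sqrt{B\log m}+\log m\big).
\]
*Then P = NP.*

*Proof.* We decide the satisfiability of a CNF formula of large size \(q\). Put \(m=q^d\), where the constant \(d\) is fixed below. We take \(c\le1/d\), so that \(B=b(m)\le q\).

Let \(L\) be the power of two in \([\log_2q,2\log_2q)\), and let \(s\le3q\) be as in Lemma 10. Choose a power of two \(n=q^{O(1)}\) that is large enough for Lemma 10 and for the use of Lemma 7 below. Let \(S_1,\dots,S_F\) be the family of Lemma 10.

Both \(F\) and \(n_0\) are bounded by polynomials in \(q\) that do not depend on \(d\). We can thus fix \(d\) with \(Fn_0\le m\). In both cases of Lemma 10, \(s-2B=\Omega(\sqrt{BL}+L)\). For small enough \(c\), the promised size is therefore at most \(s\).

Consider any \(F\) formulas \(\psi_1,\dots,\psi_F\) of size at most \(q\). Add to \(\psi_i\) a unit clause with a fresh positive variable. Apply Lemma 7 with \(J\) consisting of that variable, \(\gamma=-2B\) and \(O=\emptyset\), and rename the voters so that the resulting set is \(S_i\). Concatenate the \(F\) profiles, and append unanimously ranked candidates until there are \(m\).

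In this instance, a set \(Z\) with \(|Z|\le s\) succeeds exactly when \(|Z\cap S_i|\ge B\) for every satisfiable \(\psi_i\).

Run the algorithm for its polynomial time bound. If it returns a set \(Z\) with \(|Z|\le s\), discard a formula \(\psi_i\) with \(|Z\cap S_i|<B\). Otherwise discard any one formula. If exactly one formula is satisfiable, then \(\mathtt{OPT}\le B\), the returned set succeeds, and that formula is kept. If several are satisfiable, at least one is kept.

We can therefore shorten any list of at least \(F\) formulas without changing whether it has a satisfiable member. Now prune the self-reduction tree, as in [9]. Substitute both values for one variable at a time, and after each round shorten the list to fewer than \(F\) formulas. This decides satisfiability in polynomial time. ∎

## 6 Swap Bribery, Ranking Deletion and Arbitrary Costs

Let \(J\) be a set of variables of a CNF formula \(\psi\). Call \(Z\subseteq J\) *blocking* if no satisfying assignment of \(\psi\) is zero on all of \(Z\). The next lemma is a form of the gap in [20, 21]. We prove the version that we need.

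**Lemma 12.** *For every \(\varepsilon>0\), we can compute from \(\varphi\), in polynomial time, a formula \(\psi\), a set \(J\), and integers \(B\) and \(K\le|\psi|\) with \(K/B\ge|\psi|^{1-\varepsilon}\), such that the following holds. If a good \(x\) exists, some blocking set has size at most \(B\). Otherwise every blocking set has size at least \(K\).*

*Proof.* Let \(\alpha=\varepsilon/2\) and \(K=k^d\) for a large constant \(d\). The expanders of Guruswami, Umans and Vadhan [11] give a polynomial-time computable map \(\Gamma:\{0,1\}^k\times[E]\to[Q]\) with
\[
E=O\big((k\log K)^{1+1/\alpha}\big),\qquad Q\le E^2(2K)^{1+\alpha},
\]
such that every set of \(2K\) strings has at least \(EK\ge K\) images.

Put \(J=[k]\times[Q]\) and \(B=kE\). For a string \(x\) of length at most \(k\), let
\[
Z(x)=\{(i,\Gamma(x_1\cdots x_i0^{k-i},e)) : 1\le i\le|x|,\ e\in[E]\}.
\]
If \(U\subseteq J\) and \(|U|<K\), then fewer than \(2K\) strings of each length satisfy \(Z(x)\subseteq U\). These lists can be computed one length at a time, by extending each surviving string by one bit.

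Consider a circuit that reads an assignment to \(J\), with zero set \(U\), and \(2K\) witnesses. It checks that \(|U|<K\) and computes the list for length \(k\). It accepts if, for each listed \(x\), the corresponding witness \(y\) satisfies \(\varphi(x,y)\).

Each length needs \(O(KE)\) evaluations of \(\Gamma\) and look-ups in \(U\). Sorting networks perform the look-ups together and compact the list. The circuit thus has size \(K^{1+\alpha}k^{O(1)}\), where the hidden exponent depends on \(\alpha\) but not on \(d\). Let \(\psi\) be its standard CNF encoding. Then \(K\le|J|\le|\psi|\), and \(K/B\ge|\psi|^{1-\varepsilon}\) for large \(d\).

If \(x\) is good, then \(Z(x)\) is blocking. If no \(x\) is good, then every \(U\) with \(|U|<K\) is accepted with suitable witnesses, and so it is not blocking. ∎

**Theorem 13.** *For every \(\varepsilon>0\), it is \(\Sigma_2^p\)-hard to approximate the minimum cost of making \(X\) a consensus within a factor \(n^{1-\varepsilon}\), where \(n\) counts all rankings in the input. This holds for \$-bribery with arbitrary costs, and for swap bribery, ranking deletion, ranking addition and candidate addition with unit costs. It also holds for Swap Bribery-Kemeny Winner with unit costs. The corresponding decision problems are \(\Sigma_2^p\)-complete.*

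*Proof.* Take \(\psi,J,B,K\) from Lemma 12, and let \(\Phi=\psi^+\). We realize the basic margins by a profile \(\mathcal R^0\). For margins of types 1 and 2, use McGarvey pairs. For type 3, use \(2|\Phi|+1\) copies of each of the rankings
\[
(\text{clauses}),\,a_0,b_0,\dots,a_t,b_t\qquad\text{and}\qquad b_0,a_0,\dots,b_t,a_t,\,(\text{clauses reversed}).
\]
The number of rankings in \(\mathcal R^0\) is even, larger than \(2K\), and \(O(|\psi|)\).

Suppose that \(M(a_j,b_j)\) is raised by 2 for all \(j\in Z\subseteq J\), and nothing else changes. If \(Z\) is blocking, Lemma 1 shows that \(X\) is a consensus. Otherwise some ranking has \(D=-2\), while all rankings that start with \(a_0\) have \(D\ge0\). Then \(a_0\) is not a winner. We now let each action choose \(Z\).

*\$-Bribery.* For \(j\in J\), let \(R_j\) be \(X\) with the adjacent candidates \(a_j,b_j\) exchanged. Add \(R_j\) and its reverse to \(\mathcal R^0\). Give each \(R_j\) cost 1 and all other rankings cost \(K\). Changing \(R_j\) to \(X\) raises only \(M(a_j,b_j)\).

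*Swap bribery.* Start from the preceding profile. In every ranking, insert \(K\) fresh dummies between every two consecutive candidates, except between \(b_j\) and \(a_j\) in \(R_j\). Number the dummies so that each voter's own dummies appear in increasing order. Every voter lists the remaining dummies last, in increasing order, and \(X\) does the same with all dummies.

Reversing two candidates separated by \(K\) dummies takes more than \(K\) swaps. So fewer than \(K\) swaps can change the order of original candidates only by exchanging \(b_j,a_j\) in \(R_j\), which takes one swap.

An \(X\)-pair that involves a dummy is inverted by at most one voter initially, and by at most \(K\) voters afterwards. Its margin stays positive. Every consensus therefore consists of a consensus of the original candidates, followed by the dummies in order.

*Ranking deletion.* We divide the voters into *bundles* of even size. The large bundle consists of \(\mathcal R^0\) and a McGarvey pair for \((a_j,b_j)\) for each \(j\in J\). For each \(j\in J\), a small bundle consists of a McGarvey pair for \((b_j,a_j)\).

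For any two voters \(i,i'\) in the same bundle, choose \(\sigma\in\{\pm1\}^n\) that sums to zero on every bundle and has \(\sigma_i=1\), \(\sigma_{i'}=-1\). Obtain \(\sigma'\) by exchanging these two entries. For each of the four vectors \(\pm\sigma,\pm\sigma'\), concatenate a two-candidate profile in which exactly the voters with entry \(+1\) agree with the target.

After a deletion, these four margins are all nonnegative only if both \(\sigma\) and \(\sigma'\) sum to zero on the deleted set. This forces \(i\) and \(i'\) to be deleted or kept together. Conversely, deleting whole bundles leaves all these margins at zero.

With fewer than \(K\) deletions, a successful action therefore removes only small bundles. Removing bundle \(j\) costs 2 and raises only \(M(a_j,b_j)\).

*Ranking addition.* The initial profile is \(\mathcal R^0\), which forms one bundle. The pool has one bundle for each \(j\in J\), namely a McGarvey pair for \((a_j,b_j)\). The same two-candidate profiles force whole bundles to be added.

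*Candidate addition.* Realize the basic margins for \(\psi^+\wedge\bigwedge_{j\in J}(\neg\tau_j)\) as above, and put the candidates of the new unit clauses into the pool. After those indexed by \(Z\) are added, the margins encode \(\psi^+\wedge\bigwedge_{j\in Z}(\neg\tau_j)\). By Lemma 1, the restricted target is a consensus exactly when \(Z\) is blocking.

In every case, the optimal cost is at most \(2B\) if a good \(x\) exists, and at least \(K\) otherwise. Since \(n=O(|\psi|)\), applying Lemma 12 with \(\varepsilon/2\) proves the theorem. ∎

For two of these actions, an NP oracle gives ratio \(n\), so the exponent is optimal. For \$-bribery, sort the voters by cost and bribe the shortest successful prefix. None of its voters costs more than the most expensive voter of an optimal solution. For ranking deletion with unit costs, delete nothing if \(X\) is already a consensus, and delete everything otherwise.

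## 7 Conclusion

We showed that making a given ranking a Kemeny consensus is \(\Sigma_2^p\)-complete for every action considered here, and that the actions differ sharply under approximation. With unit costs, hardness offers little protection against \$-bribery: it forces an efficient briber to pay only about twice the optimum, plus a logarithmic term.

Three questions remain open here. We do not know whether the \(\log m\) term of Theorem 6 is needed when \(\mathtt{OPT}\) is small. We have no upper bound that matches Theorem 13 for swap bribery. Finally, Theorem 5 also tells a briber whom to approach in order to elect a given candidate, since the order does not depend on the target. It does not say which ranking these voters should report, and the best approximation ratio for the winner problem is not determined by our results.
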